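# A short proof of asymptotic normality in spatio-temporal regression with infinite-dimensional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy, Deb, Karmakar and Roy (2026) study a kernel estimator for the mean of an irregularly sampled spatio-temporal process, whose infinite-dimensional covariates satisfy a polynomial moment contraction (PMC) condition. They argue its central limit theorem through big and small blocks. We give a proof without blocks, consisting of one variance inequality and the classical martingale central limit theorem. It yields the same conclusion for every PMC exponent $\tau>2$ and needs only second moments. One of the two bandwidth conditions disappears and the other is weakened. Two of the original hypotheses need repair as printed, and we explain how and why.

## 1 Introduction

A monitoring network seldom reports from the same sites on every occasion, and the natural predictor of its next reading, the recorded history, has no fixed dimension. For such data, Roy, Deb, Karmakar and Roy (2026), hereafter RDKR, consider the model
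$$
Y_i(s)=\mu(X_i,s)+\sigma(X_i,s)\,\epsilon_i(s),\qquad s\in\mathcal S=[0,1]^d,\quad i=1,\dots,n. \tag{1}
$$
Here $i$ numbers the observation times, $X_i$ lies in a sequence space, and $Y_i$ is seen at finitely many sites that vary with $i$. They expand $\mu(x,\cdot)$ in a basis and estimate each coefficient by kernel smoothing. Their main result, Theorem 3, is the asymptotic normality of these estimates, on which their confidence statements rest.

Our starting point is that $\epsilon_i$ is independent of what precedes it. The leading term of the estimation error is therefore a martingale, however dependent the covariates are. Their dependence enters only through three kernel sums, and a single variance bound handles all three.

### 1.1 Existing literature and our contribution

Masry (2005) proved asymptotic normality for functional kernel regression under strong mixing by Bernstein's blocking method. Hong and Linton (2020) treat regressions of infinite order, and Schafgans and Zinde-Walsh (2026) use blocking in product metric spaces. RDKR adapt the method to PMC. Their argument, the only one we know for this theorem, draws on two propositions, a corollary and four lemmas. It discards the small blocks, factorizes the characteristic function of the big ones, and refers to Masry for the last step.

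Martingale methods are also well established in kernel regression, and we borrow that idea. Zhao and Wu (2008) use them for a scalar covariate with smooth conditional densities. Laïb and Louani (2010) and Krebs (2018) allow functional covariates, but they assume a law of large numbers for conditional small-ball probabilities and center at a random bias. These results do not give the theorem of RDKR, in which the law of large numbers must be derived from PMC and the centering is deterministic.

Our variance inequality supplies both steps. Its tools are known: the coupling of Wu (2005), an inequality of Efron–Stein (1981) type, separate covariance bounds at short and long lags (Ango Nze, Bühlmann and Doukhan, 2002; Masry, 2005), and control of a coupled indicator through a thin boundary layer (see Dedecker and Prieur, 2005). Our contributions are as follows.

(a) We prove the theorem without blocks or characteristic functions, and without invoking any result of RDKR.

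(b) We remove their block condition $n^{1-2\alpha+2\beta}\phi\to0$ and weaken $nh^2\phi^2\to\infty$ to $nh^{2/3}\phi\to\infty$. Here $h$ is the bandwidth and $\phi$ is the small-ball probability.

(c) We repair two hypotheses: a Lipschitz condition that, read literally, forces $\sigma\equiv0$, and a bound on the spatial quadrature error.

Section 2 describes the estimator. Section 3 states the theorem and compares its hypotheses with the original ones, and Section 4 concludes. The whole proof of the theorem is in Sections S.1.1 and S.1.2 of the supplement.

### 1.2 Notations

Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$. The constant $C$ may change from line to line, but never depends on $n$ or on time indices. The symbol $O(\cdot)$ denotes an upper bound. Labels (A1)–(A5) refer to the assumptions of RDKR, and (B1)–(B6) to ours.

## 2 Nonparametric estimation

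### 2.1 Mathematical framework

The covariates lie in a linear space $\chi$ of sequences with a weighted norm $\|y\|=(\sum_l\zeta_l^{-2}y_l^2)^{1/2}$. For continuous orthonormal functions $b_1,b_2,\dots$ in $L^2(\mathcal S)$, we have
$$
\mu(y,\cdot)=\sum_k\mu_k(y)b_k,\qquad \sigma(y,\cdot)=\sum_k\sigma_k(y)b_k,
$$
with absolutely summable coefficients. Fix a point $x\in\chi$ and an index $k$.

**(B1)** $X_i=G_i(\dots,Z_{i-1},Z_i)$ for iid $Z_i$. The $X_i$ share the law of a variable $X$ with $\mathbb E\|X\|^2<\infty$. If $X_i^{[m]}$ results from replacing $Z_{i-m}$ by an independent copy, then for some $\tau>2$,
$$
\theta_2(m):=\sup_i\big(\mathbb E\|X_i-X_i^{[m]}\|^2\big)^{1/2}=O(m^{-\tau}).
$$

**(B2)** The fields $\epsilon_i$ are identically distributed, with mean zero, unit variance and continuous covariance $\rho(s,s')$. Each $\epsilon_i$ is independent of the $\sigma$-field $\mathcal G_i$ generated by $X_1,\dots,X_i,\epsilon_1,\dots,\epsilon_{i-1}$.

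**(B3)** $\mu_k$ is Lipschitz near $x$, and $\sigma$ is continuous at every point of $\{x\}\times\mathcal S$.

The limiting variance involves
$$
\sigma_{kl}(x)=\int_{\mathcal S^2}\sigma(x,s)\sigma(x,s')\rho(s,s')b_k(s)b_l(s')\,ds\,ds'. \tag{2}
$$
This is a continuous quadratic form in $\sigma(x,\cdot)\in L^2(\mathcal S)$. Expanding $\sigma(x,\cdot)$ turns it into the double series by which RDKR define $\sigma_{kl}(x)$.

### 2.2 Estimation methodology

The sites are deterministic and may depend on $n$. Let $r_i$ be the largest distance from a point of $\mathcal S$ to the set of sites observed at time $i$. Cut $\mathcal S$ into congruent cubes of diameter at most $r_i$. Let $\pi_is$ be the site nearest to the center of the cube containing $s$, so that $|\pi_is-s|\le2r_i$. Algorithm 1 of RDKR averages over the cubes, and its output can be written as
$$
\widehat Y^*_{ik}=\int_{\mathcal S}Y_i(\pi_is)\,b_k(\pi_is)\,ds .
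$$

Let $K\ge0$ be a bounded kernel vanishing outside $[0,\lambda]$, and let $h=h_n$ be a bandwidth. Put $K_h(y)=K(\|y-x\|/h)$ and $K_i=K_h(X_i)$. The estimator and its bias term are
$$
\widehat\mu_k(x)=\frac{\sum_{i=1}^nK_i\widehat Y^*_{ik}}{\sum_{i=1}^nK_i},\qquad
\tilde b_{nk}(x)=\frac{\mathbb E\,K_h(X)\mu_k(X)}{\mathbb E\,K_h(X)}-\mu_k(x),
$$
with $0/0=0$. The window of the kernel and its probability are
$$
B=\{y\in\chi:\|y-x\|\le h\lambda\},\qquad \phi=\phi_x(h\lambda),\quad\text{where }\phi_x(r)=\mathbb P(\|X-x\|\le r).
$$

The sites must be dense enough to control the quadrature error of the mean,
$$
q_i=\int_{\mathcal S}\mu(X_i,\pi_is)\,b_k(\pi_is)\,ds-\mu_k(X_i).
$$

**(B4)** $\max_ir_i\to0$ and $\sqrt{n/\phi}\,\max_i\mathbb E|q_i|\to0$.

This is easy to check. Indeed, $q_i$ is the integral of
$$
\{\mu(X_i,\pi_is)-\mu(X_i,s)\}\,b_k(\pi_is)+\mu(X_i,s)\,\{b_k(\pi_is)-b_k(s)\}.
$$
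Define
$$
\omega_k(r)=\sup_{|s-s'|\le r}\big\{|b_k(s)-b_k(s')|+\mathbb E|\mu(X,s)-\mu(X,s')|\big\},
$$
and note that $\omega_k(2r)\le2\omega_k(r)$. If $\int\mathbb E|\mu(X,s)|\,ds<\infty$, as in (A1), it follows that
$$
\mathbb E|q_i|\le C\,\omega_k(r_i). \tag{3}
$$

### 2.3 Choice of the kernel and the bandwidth

As in RDKR, the limits $\xi_j=\lim\phi^{-1}\mathbb EK_h^j(X)$, $j=1,2$, are taken to exist and be positive.

**(B5)** $h\to0$, $nh^{2/3}\phi\to\infty$, and $\mathbb P(X_i\in B,\,X_j\in B)\le C\phi^2$ for $i\ne j$.

**(B6)** Either (i) $K_h$ is $C/h$-Lipschitz on $\chi$, or (ii) $K_h$ is $C/h$-Lipschitz on $B$ and
$$
\mathbb P\big(\,\big|\,\|X-x\|-h\lambda\,\big|\le hu\,\big)\le Cu\sqrt\phi\qquad\text{for }0<u\le\sqrt\phi. \tag{4}
$$

Case (i) covers the triangular and Epanechnikov kernels. Case (ii) covers kernels that jump at $\lambda$, such as the uniform kernel. The following inequality is the only place where the dependence of the covariates is used.

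**Proposition 1.** *Assume (B1), (B5) and (B6). If $f=f_n$ is bounded by $C$ and $C/h$-Lipschitz on $B$, then*
$$
\operatorname{Var}\Big(\sum_{i=1}^nK_if(X_i)\Big)\le Cn\phi\,h^{-2/3}.
$$

## 3 Asymptotic properties

### 3.1 Asymptotic distribution of the estimator

**Theorem 1.** *Assume (B1)–(B6) and $\sigma_{kk}(x)>0$. Then*
$$
\frac{\sqrt{n\phi_x(h_n\lambda)}\;\xi_1}{\sqrt{\xi_2\,\sigma_{kk}(x)}}\,\big(\widehat\mu_k(x)-\mu_k(x)-\tilde b_{nk}(x)\big)\xrightarrow{\;d\;}N(0,1).
$$

Since $\tilde b_{nk}(x)=O(h)$, the estimator is consistent, and the bias can be dropped when $nh^2\phi\to0$. Such bandwidths are allowed by (B5) but excluded by (A3). The same proof gives joint limits.

**Corollary 1.** *Let (B1)–(B6) hold for each of finitely many pairs $(x,k)$. Then the variables $\sqrt{n\phi_x(h\lambda)}\,(\widehat\mu_k(x)-\mu_k(x)-\tilde b_{nk}(x))$ converge jointly to a centered normal vector. The limiting covariance of the pairs $(x,k)$ and $(x',l)$ is $\xi_2\xi_1^{-2}\sigma_{kl}(x)$ if $x=x'$, and zero otherwise.*

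### 3.2 Comparison with the original assumptions

Theorem 1 has the estimator, centering and normalization of Theorem 3 of RDKR. We now derive its hypotheses from theirs, indicating the two repairs. Nothing in this subsection is needed to prove Theorem 1.

*The model.* Condition (B1) is their PMC condition, with lags counted in observations. The common marginal law is presupposed by their definition of $\phi_x$.

The continuity requirements spell out smoothness that their proof uses. Their Lemma 4 needs $\sigma(y,\cdot)\to\sigma(x,\cdot)$ uniformly as $y\to x$. Their Proposition 2 uses continuous $b_k$ and, through the mean value theorem, continuous sample paths. An error field with continuous paths and unit variance is continuous in $L^2$, so $\rho$ is continuous.

They take the errors to be independent over time and independent of current and past covariates. We accordingly read their covariance formula (5) at equal times, and the independence as joint. Example 1 in Section S.2 shows that the joint reading is needed.

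*The bandwidth.* Assumption (A3) implies (B5), because $nh^{2/3}\phi\ge nh^2\phi^2$. We use neither the first half of (A5) nor any decay of $\rho$.

*The kernel.* Assumption (A4) asks that $y\mapsto K(\|y-z\|/h)\psi(y)$ be Lipschitz, uniformly in the center $z$, for $\psi=\mu_k$ and for each $\psi=\sigma_l$. RDKR use constants free of $n$. Constants of order $1/h$ suffice for us.

**Proposition 2.** *Let $h\to0$, $K(0)>0$ and $\sigma_{kk}(x)>0$. If (A4) holds with constants $O(1/h)$, then $\mu_k$ is Lipschitz near $x$ and (B6)(i) holds. If it holds only within the windows $\{y:\|y-z\|\le h\lambda\}$, then $\mu_k$ is Lipschitz near $x$ and $K_h$ is $C/h$-Lipschitz on $B$.*

Thus (A4) implies what we need. However, RDKR also take $K$ to be of type I, that is, bounded away from zero on $[0,\lambda]$. Continuity across the edge of a window then forces $\psi$ to vanish there. Every point lies on the edge of some window, so $\sigma\equiv0$ and the literal statement has no instance.

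There are two natural repairs, and Theorem 1 covers both. One may let $K$ fall continuously to zero, with constants $O(1/h)$, which is case (i). Or one may keep a type-I kernel and impose (A4) within the windows, which together with (4) is case (ii).

Example 2 shows that the second version is false if (4) is simply omitted. The condition is mild. When $\phi\to0$, it holds if $\sqrt{\phi_x}$ is $C/h$-Lipschitz on $[h\lambda/2,2h\lambda]$, as for $\phi_x(r)=r^p$ or $\exp(-r^{-p})$ with $p>0$. Moreover, nearly all bandwidths satisfy it, whatever the law of $X$.

**Proposition 3.** *If $\mathbb P(X=x)=0$ and $h\to0$, then (4) holds at bandwidth $ch$ for all $c\in[1,2]$ outside a set whose Lebesgue measure tends to zero. The constant depends only on $\lambda$.*

*The sites.* The second half of (A5) is $\sqrt{n/\phi}\,\max_i\delta_k(r_i)\to0$. Here $\delta_k(r_i)\ge r_i^d$ is introduced as a bound, up to a constant, for $\mathbb E|\widehat Y^*_{ik}-\int Y_ib_k|$. Since $q_i=\mathbb E(\widehat Y^*_{ik}-\int Y_ib_k\mid X_i)$, Jensen's inequality gives (B4) whenever $\delta_k$ is such a bound.

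Their explicit formula for $\delta_k$, however, contains the increments of $\mathbb E|\mu(X,s)|$ where $\mathbb E|\mu(X,s)-\mu(X,s')|$ is needed. With that correction, (B4) follows from (A5) and (3). Without it the conclusion can fail, as Example 3 shows.

## 4 Conclusion

The normal limit in model (1) comes from the errors, which are already martingale differences. The covariates need only make three kernel sums concentrate, and $\tau>2$ is exactly what makes our covariance bound summable.

Corollary 1 gives joint limits over a fixed finite set of covariate values. We have not treated the growing sets in Theorem 5 of RDKR. A martingale moderate deviation bound, as used by Zhao and Wu (2008), would be a natural tool there.

# Supplementary material

## S.1 Proofs of the results

### S.1.1 Proof of Proposition 1

Let $g=K_hf$ on $B$ and $g=0$ elsewhere. Put $\kappa=0$ in case (i) of (B6) and $\kappa=1$ in case (ii). Then
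$$
|g|\le C\mathbf 1_B,\qquad |g(y)-g(y')|\le C\|y-y'\|/h+C\kappa\,|\mathbf 1_B(y)-\mathbf 1_B(y')|. \tag{S.1}
$$
Indeed, on $B$ the function $g$ is a product of bounded $C/h$-Lipschitz functions. For $y\in B$ and $y'\notin B$, we have $|g(y)|\le C|K_h(y)-K_h(y')|$.

Fix $i<j$ and set $m=j-i$. Let $X'$ be $X_j$ with all of $Z_i,Z_{i-1},\dots$ replaced by independent copies. Then $X'$ has the law of $X$ and is independent of $X_i$.

The martingale $M_l=\mathbb E(X_j\mid Z_{j-l+1},\dots,Z_j)$ converges to $X_j$ in $L^2$ and has the orthogonal increments
$$
M_{l+1}-M_l=\mathbb E\big(X_j-X_j^{[l]}\mid Z_{j-l},\dots,Z_j\big).
$$
Given $Z_{i+1},\dots,Z_j$, the variables $X_j$ and $X'$ are iid with mean $M_m$. Hence
$$
\mathbb E\|X_j-X'\|^2=2\,\mathbb E\|X_j-M_m\|^2\le2\sum_{l\ge m}\theta_2(l)^2\le Cm^{1-2\tau}.
$$

Write $R=\|X_j-X'\|/h$ and $v=h^{-2/3}m^{-(2\tau-1)/3}$, so that $\mathbb ER^2\le Cv^3$. We claim that
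$$
|\operatorname{Cov}(g(X_i),g(X_j))|\le C\phi v. \tag{S.2}
$$
If $v\ge\phi$, this holds because (B5) bounds the left side by $C\phi^2$.

Let $v<\phi$. The covariance equals $\mathbb E\,g(X_i)\{g(X_j)-g(X')\}$, so by (S.1) its absolute value is at most
$$
C\,\mathbb E\{\mathbf 1_B(X_i)R\}+C\kappa\,\mathbb P\big(X_i\in B,\ \mathbf 1_B(X_j)\ne\mathbf 1_B(X')\big).
$$
By Cauchy–Schwarz, the first term is at most $C\sqrt{\phi v^3}\le C\phi v$. This settles case (i).

In case (ii), take $u=v/\sqrt\phi<\sqrt\phi$. If the two indicators differ, then either $R>u$ or $\big|\|X'-x\|-h\lambda\big|\le hu$. The latter event is independent of $X_i$. By Markov's inequality and (4), the probability above is at most
$$
Cv^3/u^2+\phi\cdot Cu\sqrt\phi\le C\phi v .
$$
This proves (S.2).

Finally, $\operatorname{Var}g(X)\le C\phi$ and $(2\tau-1)/3>1$. Therefore
$$
\operatorname{Var}\sum_{i=1}^ng(X_i)\le Cn\phi\Big(1+h^{-2/3}\sum_{m\ge1}m^{-(2\tau-1)/3}\Big)\le Cn\phi h^{-2/3}.\qquad\square
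$$

### S.1.2 Proof of Theorem 1

We use the martingale central limit theorem in the following form (Billingsley, 1995, Theorem 35.12).

*For each $n$, let $D_{ni}$, $i\le n$, be square integrable and $\mathcal G_{i+1}$-measurable, with $\mathbb E(D_{ni}\mid\mathcal G_i)=0$. Suppose that $\sum_i\mathbb E(D_{ni}^2\mid\mathcal G_i)$ tends in probability to a constant $w>0$, and that $\sum_i\mathbb E\,D_{ni}^2\mathbf 1\{|D_{ni}|\ge t\}\to0$ for every $t>0$. Then $\sum_iD_{ni}\xrightarrow{d}N(0,w)$.*

Put $a_n=\mu_k(x)+\tilde b_{nk}(x)$ and $F_i(y,s)=\sigma(y,s)b_k(s)\epsilon_i(s)$, and let
$$
\eta_i=\int_{\mathcal S}F_i(x,s)\,ds,\qquad \widehat\eta_i=\int_{\mathcal S}F_i(X_i,\pi_is)\,ds .
$$
Since $\widehat Y^*_{ik}=\mu_k(X_i)+q_i+\widehat\eta_i$, we have
$$
(\widehat\mu_k(x)-a_n)\sum_iK_i
=\underbrace{\sum_iK_i\eta_i}_{T_1}
+\underbrace{\sum_iK_i(\widehat\eta_i-\eta_i)}_{T_2}
+\underbrace{\sum_iK_i(\mu_k(X_i)-a_n)}_{T_3}
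+\underbrace{\sum_iK_iq_i}_{T_4}. \tag{S.3}
$$

**Step 1: the covariate sums.** Apply Proposition 1 with $f=1$ and with $f=K_h$. As $nh^{2/3}\phi\to\infty$, Chebyshev's inequality gives
$$
\frac1{n\phi}\sum_iK_i^j\xrightarrow{\;\mathbb P\;}\xi_j,\qquad j=1,2. \tag{S.4}
$$
The number $a_n$ is the $K_h$-weighted mean of $\mu_k(X)$. Hence $\mathbb ET_3=0$, and $|\mu_k-a_n|\le Ch$ on $B$ by (B3). Proposition 1 with $f=(\mu_k-a_n)/h$ gives $\mathbb ET_3^2\le Cn\phi h^{4/3}=o(n\phi)$.

**Step 2: the discretization.** By (B4), $\mathbb E|T_4|\le Cn\max_i\mathbb E|q_i|=o(\sqrt{n\phi})$.

By (B2) and (B3), the map $(y,s)\mapsto F_1(y,s)\in L^2(\mathbb P)$ is continuous at every point of the compact set $\{x\}\times\mathcal S$. Consequently
$$
\gamma_n:=\sup\big\{\mathbb E|F_1(y,s')-F_1(x,s)|^2:\ y\in B,\ |s-s'|\le2\max\nolimits_ir_i\big\}\to0 .
$$
Given $\mathcal G_i$, the variable $\widehat\eta_i-\eta_i$ has mean zero. By Jensen's inequality, its conditional second moment is at most $\gamma_n$ on $\{X_i\in B\}$. The terms of $T_2$ are thus orthogonal, and $\mathbb ET_2^2\le Cn\phi\gamma_n=o(n\phi)$.

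**Step 3: the martingale.** The $\eta_i$ are identically distributed, with mean zero and, by (2), variance $\sigma_{kk}(x)$. Each $\eta_i$ is independent of $\mathcal G_i$, while $K_i$ is $\mathcal G_i$-measurable. So $D_{ni}=K_i\eta_i/\sqrt{n\phi}$ are martingale differences, and (S.4) gives
$$
\sum_i\mathbb E(D_{ni}^2\mid\mathcal G_i)=\frac{\sigma_{kk}(x)}{n\phi}\sum_iK_i^2\xrightarrow{\;\mathbb P\;}\xi_2\sigma_{kk}(x).
$$
Since $K_i\le C\mathbf 1_B(X_i)$ and $n\phi\to\infty$,
$$
\sum_i\mathbb E\,D_{ni}^2\mathbf 1\{|D_{ni}|\ge t\}\le C\,\mathbb E\,\eta_1^2\mathbf 1\{C|\eta_1|\ge t\sqrt{n\phi}\}\to0 .
$$
Hence $T_1/\sqrt{n\phi}\xrightarrow{d}N(0,\xi_2\sigma_{kk}(x))$. Divide (S.3) by $\sqrt{n\phi}$, and apply Slutsky's theorem with (S.4) for $j=1$. $\square$

### S.1.3 Proof of Corollary 1

By Steps 1 and 2, only the terms $T_1$ matter. Take a linear combination of the corresponding martingales. Terms belonging to one point $x$ combine into $\sum_iK_i\eta_i/\sqrt{n\phi}$, with $b_k$ replaced by a linear combination of basis functions.

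For large $n$, windows about distinct points are disjoint, so at most one point contributes at each time $i$. The conditional variance and the Lindeberg sum are therefore sums, over the points, of those computed in Step 3. If the limiting variance is zero, the combination vanishes almost surely. The Cramér–Wold device finishes the proof. $\square$

### S.1.4 Proof of Proposition 2

Let $\psi$ be $\mu_k$ or some $\sigma_l$. Fix one bandwidth $h_0$ at which (A4) holds, and put $f_z(y)=K(\|y-z\|/h_0)\psi(y)$. The following identity also appears in the proof of Lemma 2 of RDKR:
$$
\{K(0)+K(\|y-y'\|/h_0)\}\{\psi(y)-\psi(y')\}=\{f_y(y)-f_y(y')\}+\{f_{y'}(y)-f_{y'}(y')\}.
$$
Under either form of (A4), it shows that $\psi$ is Lipschitz within distance $h_0\lambda/2$ of $x$.

Because $\sigma_{kk}(x)>0$, we can choose $\psi=\sigma_l$ with $\psi(x)\neq0$. Then $1/\psi$ is bounded and Lipschitz on $B$ for large $n$. So $K_h=(K_h\psi)/\psi$ is $C/h$-Lipschitz on $B$.

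If (A4) holds on all of $\chi$, then for $y\in B$ and $y'\notin B$,
$$
K_h(y)\le C\,|(K_h\psi)(y)-(K_h\psi)(y')|\le C\|y-y'\|/h .
$$
This gives (B6)(i). $\square$

### S.1.5 Proof of Proposition 3

Let $\nu$ be the Stieltjes measure of $H(c)=\sqrt{\phi_x(ch\lambda)}$ on $[0,3]$. Its total mass is $H(3)\to0$. By the Hardy–Littlewood maximal inequality (Rudin, 1987, Theorem 7.4), every $c$ outside a set of measure at most $CH(3)$ satisfies $\nu[c-t,c+t]\le t$ for all $t>0$.

Take such a $c\in[1,2]$ and $0<u\le H(c)$. Put $t=cu/\lambda$, which is below $1$ for large $n$. At bandwidth $ch$, the left side of (4) equals
$$
H(c+t)^2-H((c-t)-)^2\le2t\{H(c)+t\}\le CuH(c).\qquad\square
$$

## S.2 Examples concerning the assumptions

Throughout, $\chi=\mathbb R$, $K=\mathbf 1_{[0,1]}$, $k=1$, $b_1\equiv1$ and $\sigma\equiv1$, and the errors are constant in $s$. In Examples 2 and 3 the errors are iid standard normal and independent of the covariates.

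**Example 1 (joint independence).** Let the $X_i$ be iid uniform on $[-1,1]$, let $\mu\equiv0$, and put $\epsilon_i=V\operatorname{sign}(X_i)$ for an independent fair sign $V$. The errors are iid, and each one is independent of the entire covariate process. Yet $\widehat\mu_1(1/2)=V$ whenever $h<1/2$ and the window contains an observation.

**Example 2 (the edge of the window).** Let $\mu\equiv0$ and $x=0$, with sites dense enough for (A5). Let $J_i$ be iid with $\mathbb P(J_i=j)=2^{-j}$, $j\ge1$. Independently for each $j$, let $(W_{ij})_i$ be a stationary sequence of signs that at each time is redrawn by a fair coin with probability $p_j=2^{-6j}$, and is otherwise unchanged. Put
$$
X_i=2^{-J_i}+p_{J_i}^3W_{iJ_i}.
$$
Let $Z_i$ collect all the random choices made at time $i$. Changing $Z_{i-m}$ affects $W_{ij}$ only if no later redraw occurs, so
$$
\theta_2(m)^2\le4\sum_j2^{-j}p_j^6(1-p_j)^m\le Cm^{-6}.
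$$

Take $h=2^{-j}$ with $j=\lfloor\frac15\log_2n\rfloor$. Since $X_i$ is comparable to $2^{-J_i}$, (A3) holds. So does the first half of (A5), with $\alpha=0.99$ and $\beta=0.51$.

Now $X_i\in B$ exactly when $J_i>j$, or when $J_i=j$ and $W_{ij}=-1$. Thus $\phi=3h/2$. As $np_j\to0$, the sign $W_{ij}$ is constant over the sample with probability tending to one. Hence $\sum_iK_i/(n\phi)$ tends in law to $2/3$ or $4/3$ with equal probabilities. The statistic in Theorem 1 converges to an equal mixture of $N(0,3/2)$ and $N(0,3/4)$.

**Example 3 (the printed $\delta_k$).** Let $d=4$ and $\mu(y,s)=2+ys_1^2$. Let the $X_i$ be iid uniform on $[-1,1]$, and take $x=1/2$ and $h=n^{-1/5}$, so that $\phi=h$. Place the sites at the centers of $N^4$ congruent cubes, where $N=\lceil n^{1/6}\rceil$. Then $r_i=1/N$.

Both $b_1$ and $\mathbb E|\mu(X,s)|=2$ are constant in $s$, so the printed $\delta_1(r_i)$ is $N^{-4}$. Assumption (A5) holds because $n^{3/5}N^{-4}\to0$.

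With cubes of diameter $r_i$, the algorithm reduces to the midpoint rule, and $q_i=-X_i/(12N^2)$. Therefore
$$
T_4/\sqrt{n\phi}=-\{1+o_{\mathbb P}(1)\}\,n^{1/15}/24 .
$$
The other terms of (S.3) behave as in Section S.1.2, so the statistic tends to $-\infty$ in probability.
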